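# A Short Proof of the Step Size Tuning Guarantee for Sequential Monte Carlo Samplers via Oriented Brackets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xu, Gardner, and Campbell tune the step sizes of sequential Monte Carlo samplers by bracketing a minimum and running golden section search. Their main theorem asserts that this locates a local minimum to accuracy $\epsilon$ with logarithmically many objective evaluations, even if the objective is multimodal and infinite for large step sizes. In this work, we give a short, self-contained proof with explicit constants. Once the bracket is given an orientation, its two arm lengths obey a recursion that can be bounded in one line, whatever their initial ratio. The original analysis refers to two stopping tests, one on the width of the bracket and one on the gap between its inner points. We prove the whole theorem for the width test, and all of its cost bounds for both. For the gap test, which is the one in the published pseudocode, the accuracy claim is false, and we give a quadratic counterexample.

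## 1. Introduction

Sequential Monte Carlo (SMC; Del Moral et al., 2006) samplers move a population of particles through a sequence of Markov kernels, and each kernel typically needs a step size. Kim et al. (2025) select these one at a time by minimizing an estimate of an incremental Kullback-Leibler divergence. Their routine, `AdaptStepsize`, backs off to a point where the objective is finite, encloses a minimum by exponential search (Bentley & Yao, 1976), and finishes with the golden section search (GSS; Kiefer, 1953) of Press et al. (1992, §10.1). Their Theorem 1 bounds the error and the cost of this routine.

The difficulty lies in the last stage. The textbook analysis of GSS (Luenberger & Ye, 2008) assumes a unimodal objective and starting points in golden proportion, and neither is available here. Unimodality can be replaced by the classical device of maintaining three points with the lowest value in the middle (Brent, 1973; Press et al., 1992). Fridovich-Keil & Recht (2020) use such triples in a line search with geometric expansion, and Kontogiannis et al. (2026) use them in a halving search for multimodal functions. Both analyze algorithms different from `AdaptStepsize`.

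To our knowledge, the only earlier argument for `AdaptStepsize` is that of Kim et al. (2025, App. D). Its longest part is an induction on coordinates showing that the four points of GSS stay in golden proportion. However, the base case of that induction does not hold in general. For instance, the bracketing stage can return three equally spaced points.

In this work, we dispense with proportions. We orient the bracket toward its next probe and record the length $u$ of the arm ahead and the length $v$ of the arm behind. With $p=(\sqrt5-1)/2$, an iteration of GSS is then

$$
(u,v)\;\longmapsto\;(pu,\;p^2u)\quad\text{or}\quad(v,\;p^2u). \tag{1}
$$

In both cases, $\max(u,v/p)$ is multiplied by at most $p$. This replaces the coordinate induction and covers every starting bracket. In addition, one estimate handles both halves of the bracketing stage, and one truncation handles infinite values. The resulting proof (Apps. B.1–B.4) cites nothing except the extreme value theorem. The same recursion shows that the choice of stopping test matters (§4).

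## 2. Background

**Notation.** We write $\log_+x\triangleq\log\max(x,1)$ and $[x]_+\triangleq\max(x,0)$. The golden ratio is $\phi=1/p$, so that $p+p^2=1$ and $p^2<1/2<p$. Two step sizes are *$\epsilon$-close* if their logarithms differ by at most $\epsilon$.

### 2.1 The Tuning Objective

At SMC iteration $t$, the particles and the kernel noise are held fixed, which makes the tuning objective a deterministic function of the step size. We need only the following hypothesis, which is Assumption 1 of Kim et al. (2025).

**Assumption 1.** There are thresholds $0<\underline h\le\overline h<h^\infty\le\infty$ for which $\mathcal L:(0,\infty)\to\mathbb R\cup\{+\infty\}$ is

- (a) finite and continuous on $(0,h^\infty)$, and equal to $+\infty$ elsewhere;
- (b) strictly decreasing on $(0,\underline h]$;
- (c) strictly increasing on $[\overline h,h^\infty)$.

### 2.2 The Tuning Routine

`AdaptStepsize` takes a guess $h_{\mathsf{guess}}>0$, a back-off step $\delta<0$, search parameters $c>0$ and $r>1$, and a tolerance $\epsilon>0$. Working in log-scale, it calls `FindFeasible`, `BracketMinimum`, and `GoldenSectionSearch`, which are specified in App. A. We denote their numbers of objective evaluations by $\mathcal C_{\mathsf{feas}}$, $\mathcal C_{\mathsf{bm}}$, and $\mathcal C_{\mathsf{gss}}$.

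`FindFeasible` is skipped when $t>1$. In that case we take $h_{\mathsf{guess}}<h^\infty$, as do Kim et al. (2025, §3.3). Otherwise the bracketing stage would never halt.

**Stopping Tests.** GSS maintains four points $y_0<y_1<y_2<y_3$. We distinguish

$$
\text{the width test: }\; y_3-y_0\le\epsilon,
\qquad\qquad
\text{the gap test: }\; y_2-y_1\le\epsilon/2 .
$$

Kim et al. (2025) name the width test as the termination condition in the proof of their Lemma 2, and Press et al. (1992) use a relative form of it. The pseudocode of Kim et al. has the gap test, to which their proof passes by means of golden proportion.

## 3. Analysis of the Tuning Routine

Following Kim et al. (2025), set

$$
h_0\triangleq\min(h_{\mathsf{guess}},h^\infty),
\qquad
\Delta\triangleq\log_+(\overline h/h_0)+\log_+(h_0/\underline h).
$$

To account for the last back-off step, let $\Delta_0\triangleq\Delta$ if $h_{\mathsf{guess}}<h^\infty$, and $\Delta_0\triangleq\Delta+|\delta|$ otherwise.

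**Theorem 1.** *Under Assumption 1 and with either stopping test, `AdaptStepsize` halts at some $h\in(0,h^\infty)$, and*

$$
\begin{aligned}
\mathcal C_{\mathsf{feas}}&\le 2+|\delta|^{-1}\log_+(h_{\mathsf{guess}}/h^\infty),\\
\mathcal C_{\mathsf{bm}}&\le 6+2(\log r)^{-1}\log(1+r\Delta_0/c),\\
\mathcal C_{\mathsf{gss}}&\le 4+(\log\phi)^{-1}\log_+\!\big(2(r^3\Delta_0+r^2c)/\epsilon\big).
\end{aligned}
$$

*With the width test, $h$ is $\epsilon$-close to a local minimum of $\mathcal L$ in $(0,h^\infty)$.*

*Proof.* The proof is given in Apps. B.1–B.4.

**Relation with the Original Bounds.** Writing $\kappa\triangleq2+r|\delta|/c$, we have

$$
1+r\Delta_0/c\le\kappa\max(1,r\Delta/c),
\qquad
r^3\Delta_0+r^2c\le\kappa\,(r^3\Delta+r^2c).
$$

Theorem 1 therefore gives the three orders stated by Kim et al. (2025):

$$
\mathrm O\big\{|\delta|^{-1}\log_+(h_{\mathsf{guess}}/h^\infty)\big\},\qquad
\mathrm O\big\{(\log r)^{-1}\log_+(\Delta r/c)\big\},\qquad
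\mathrm O\big\{\log_+\big((r^3\Delta+r^2c)/\epsilon\big)\big\}.
$$

These expressions can vanish, so they must be read up to additive constants. Our additive constants depend only on the fixed settings $c,r,\delta$, and our multiplicative constants are absolute.

The unimodal case follows at once, because there is then only one local minimum.

**Corollary 1.** *If Assumption 1 holds with $\underline h=\overline h=h^*$, then $\Delta=|\log h^*-\log h_0|$, and the output under the width test is $\epsilon$-close to the global minimizer $h^*$.*

## 4. Analysis of the Gap Test

The accuracy statement of Theorem 1 cannot be extended to the gap test. It can fail only when GSS returns the middle point it was given, but the error can then be arbitrarily large.

**Proposition 1.** *Consider `AdaptStepsize` with the gap test.*

- *(i) Under Assumption 1, if GSS returns a point other than the middle point of its input, the output is $\epsilon$-close to a local minimum of $\mathcal L$ in $(0,h^\infty)$.*
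- *(ii) For all $h_{\mathsf{guess}},\delta,c,r,\epsilon$ and every $K>0$, there is a $\mu\in\mathbb R$ such that, for $\mathcal L(h)=(\log h-\mu)^2$, the output satisfies $|\log h-\mu|=K$.*

*Proof.* The proof is given in App. B.5.

The objective in (ii) satisfies Assumption 1 and is unimodal. For the settings $(c,r,\epsilon)=(0.1,2,0.01)$ and $(0.01,3,0.01)$ of Kim et al. (2025), the construction gives errors of $6\epsilon$ and $90\epsilon$ with $\Delta=6.46$ and $\Delta=3.33$, respectively. This is a statement about the printed pseudocode. We make no claim about their software or experiments.

## 5. Conclusions

We proved the guarantee for `AdaptStepsize` by following the two arm lengths of an oriented bracket. The argument needs no condition on the proportions of the starting bracket, and it yields explicit evaluation counts. It also shows that the pseudocode needs a one-line change, from the gap test to the width test, for its accuracy guarantee to hold.

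## A. Algorithms

This appendix restates the subroutines of Kim et al. (2025, App. C). All of them act on $f(x)\triangleq\mathcal L(e^x)$.

### A.1 `FindFeasible`

Start at $\log h_{\mathsf{guess}}$ and add $\delta$ until $f$ is finite. Call the result $x_0$. For $t>1$, simply set $x_0=\log h_{\mathsf{guess}}$.

### A.2 `BracketMinimum`

A *sweep* from $s$ probes $s+cr^i$ (rightward) or $s-cr^i$ (leftward) for $i=0,1,\dots$. The point $s$ counts as accepted. A probe is *accepted* if its value is at most that of the last accepted point. Otherwise it is *rejected*, and the sweep ends.

The routine evaluates $f(x_0)$ and sweeps rightward from $x_0$, ending with a last accepted point $s$ and a rejected point $x^+$. It then sweeps leftward from $s$, ending with a last accepted point $x_{\mathsf{mid}}$ and a rejected point $x^-$. It returns $(x^-,x_{\mathsf{mid}},x^+)$.

### A.3 `GoldenSectionSearch`

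Set $y_0=x^-$ and $y_3=x^+$. Let $b$ be whichever of these is farther from $x_{\mathsf{mid}}$, taking $x^-$ in a tie. The inner points $y_1<y_2$ are $x_{\mathsf{mid}}$ and $p\,x_{\mathsf{mid}}+p^2b$ in increasing order, and both are evaluated. Until the stopping test holds, perform the update

$$
(y_0,y_1,y_2,y_3)\leftarrow
\begin{cases}
(y_1,\;y_2,\;py_2+p^2y_3,\;y_3)&\text{if } f(y_2)<f(y_1),\\
(y_0,\;py_1+p^2y_0,\;y_1,\;y_2)&\text{otherwise,}
\end{cases}
\tag{2}
$$

at the cost of one evaluation. We call $y_2$ the *winner* if $f(y_2)<f(y_1)$, and $y_1$ the winner otherwise. On stopping, GSS returns the current winner, and `AdaptStepsize` returns its exponential.

## B. Theoretical Analysis

Assumption 1 is in force throughout, and $\underline x,\overline x,x^\infty$ denote the logarithms of $\underline h,\overline h,h^\infty$.

**Definition 1.** A triple $(a,m,b)$ is a *bracket* if its *center* $m$ lies strictly between $a$ and $b$, $f(m)<\infty$, and $f(m)\le\min\{f(a),f(b)\}$. Both $a<b$ and $a>b$ are allowed. Its *arms* are $u\triangleq|b-m|$ and $v\triangleq|m-a|$, and its *width* is $u+v$.

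### B.1 Brackets Enclose Local Minima (Lemma 1)

For continuous functions this fact is classical. Kim et al. (2025, Lemma 1) extend it to Assumption 1 by choosing among four auxiliary triples. Truncating the interval is enough.

**Lemma 1.** *Strictly between the endpoints of any bracket, $f$ has a local minimum with finite value.*

*Proof.* Let $I$ be the closed interval between $a$ and $b$, and let $w=\max(m,\overline x)<x^\infty$. On the compact interval $I\cap(-\infty,w]$, which contains $m$, the function $f$ is continuous and attains a minimum at some $x^*$. If $x\in I$ exceeds $w$, then $w\in I$ and $f(x)>f(w)\ge f(x^*)$. Hence $x^*$ minimizes $f$ on all of $I$. If $x^*$ is an endpoint of $I$, then $f(m)\le f(x^*)$, so $m$ is also a minimizer. Thus $I$ has an interior minimizer. ∎

### B.2 `GoldenSectionSearch` (Lemma 2)

In Fibonacci search, the two sides of the best point are proportional to consecutive Fibonacci numbers (Kiefer, 1953); see Witzgall (1972) for the case of a prescribed first point. The bound (3) below is a geometric analogue in which equalities are relaxed to inequalities.

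**Lemma 2.** *Started from a bracket of width $W$, and with either test, GSS halts after at most $4+\log_+(W/\epsilon)/\log\phi$ evaluations. It returns the center of a bracket contained in the final interval $[y_0,y_3]$.*

*Proof.* We claim that the four points, read in one of the two directions, always have the form

$$
(a,\,m,\,z,\,b),\qquad\text{where $(a,m,b)$ is a bracket and } z=pm+p^2b .
$$

This holds initially. Given such a quadruple, list the winner and its two neighbors as

$$
(m,z,b)\ \text{ if $z$ wins},\qquad\qquad (z,m,a)\ \text{ if $m$ wins}.
$$

This triple is a bracket, since $f(z)\le f(m)\le f(b)$ in the first case and $f(m)\le\min\{f(z),f(a)\}$ in the second. The update (2) keeps exactly this triple and inserts $pz+p^2b$ or $pm+p^2a$, respectively. This proves the claim. It also proves the assertion about the output, which is the last winner.

Since $|z-m|=p^2u$ and $|b-z|=pu$, the new arms are $(pu,p^2u)$ if $z$ wins and $(v,p^2u)$ if $m$ wins. This is (1). Initially $u\le W$ and $v\le W/2\le pW$. By induction, after $n$ updates,

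$$
u\le p^nW,\qquad v\le p^{n+1}W. \tag{3}
$$

Hence $y_3-y_0=u+v\le p^{n-1}W$, and the width test holds once $n\ge1+\log_+(W/\epsilon)/\log\phi$. The gap test then holds too, because $y_2-y_1=p^2u\le(y_3-y_0)/2$. Rounding up and adding the two initial evaluations gives the count. ∎

### B.3 `BracketMinimum` (Lemma 3)

**Lemma 3.** *Let $x_0<x^\infty$, $D_+\triangleq[\overline x-x_0]_+$, $D_-\triangleq[x_0-\underline x]_+$, and $A\ge c+r(D_++D_-)$. Then `BracketMinimum` returns a bracket of width at most $2r^2A$ after at most $6+2\log_r(A/c)$ evaluations.*

*Proof.* Call $[\overline x,\infty)$ the *tail* of a rightward sweep and $(-\infty,\underline x]$ the tail of a leftward sweep. Consider a sweep that starts at a point of finite value within distance $R/r$ of its tail, where $R\ge c$. Let $i\ge0$ be the largest integer with $cr^i\le R$. Then $cr^i>R/r$, so probe $i$ lies in the tail. If it is reached and accepted, its value is finite, so probe $i+1$ has a strictly larger value and is rejected. Therefore the sweep makes at most $2+\log_r(R/c)$ probes, its accepted points lie within $R$ of its start, and its rejected point lies within $rR$.

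For the first sweep, take $R=c+rD_+\le A$. Its last accepted point $s\ge x_0$ satisfies $s-\underline x\le c+rD_++D_-\le A$, so for the second sweep we may take $R=rA$. Including $f(x_0)$, the number of evaluations is at most

$$
1+\big(2+\log_r(A/c)\big)+\big(3+\log_r(A/c)\big),
$$

and the width is $(x^+-s)+(s-x^-)\le rA+r^2A\le2r^2A$. Finally, the acceptance rule gives $x^-<x_{\mathsf{mid}}\le s<x^+$, $f(x_{\mathsf{mid}})<f(x^-)$, and $f(x_{\mathsf{mid}})\le f(s)<f(x^+)$. So the output is a bracket. ∎

### B.4 `AdaptStepsize` (Proof of Theorem 1)

If $h_{\mathsf{guess}}<h^\infty$, then $x_0=\log h_0$ and $\mathcal C_{\mathsf{feas}}\le1$. Otherwise $\log h_0=x^\infty$, and `FindFeasible` stops at some $x_0\in[x^\infty-|\delta|,x^\infty)$ after $2+\lfloor|\delta|^{-1}\log(h_{\mathsf{guess}}/h^\infty)\rfloor$ evaluations. In both cases, $x_0<x^\infty$ and $D_++D_-\le\Delta_0$.

Lemma 3 with $A=c+r\Delta_0$ bounds $\mathcal C_{\mathsf{bm}}$ and supplies a bracket of width $W\le2(r^3\Delta_0+r^2c)$. Lemma 2 then bounds $\mathcal C_{\mathsf{gss}}$ and shows that $\log h$ is the center of a bracket. In particular, $h<h^\infty$. Under the width test, that bracket has width at most $\epsilon$, and by Lemma 1 it contains a local minimum of $f$ with finite value. ∎

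### B.5 The Gap Test (Proof of Proposition 1)

We use the notation of the proof of Lemma 2.

**(i)** If the output differs from $x_{\mathsf{mid}}$, then $z$ has won some comparison, possibly the final one. A win by $z$ produces arms with $v=pu$. Once $v=pu$, the two branches of (1) coincide and preserve this relation. So if $(u,v)$ are the arms when the test is met, the bracket centered at the output has arms $(pu,p^2u)$. The test states that $p^2u\le\epsilon/2$, so both arms are at most $\epsilon/(2p)<\epsilon$. Now apply Lemma 1.

**(ii)** Translate the log-scale so that $\log h_{\mathsf{guess}}=0$. Choose an integer $j\ge1$ with $p^{2j}c\le\epsilon/2$. Then choose an integer $k\ge0$ so large that $m\triangleq cr^k$ and $U\triangleq(r-1)m$ satisfy

$$
U>c\qquad\text{and}\qquad p^{2j}U>2K .
$$

Let $\mu=m+K$ and $f(x)=(x-\mu)^2$. Every point outside $[m,m+2K]$ has a value strictly larger than $f(m)$.

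The first sweep accepts $c,cr,\dots,cr^k=m$ and rejects $m+U$. The second rejects $m-c$ immediately. So GSS starts from $(m-c,\,m,\,m+U)$ with arms $(u,v)=(U,c)$. As long as $m$ wins, the orientation alternates, and by (1) the successive points $z$ are

$$
m+p^2U,\quad m-p^2c,\quad m+p^4U,\quad m-p^4c,\quad\dots
$$

The first $2j$ of these lie outside $[m,m+2K]$, so $m$ beats each of them. At the $2j$-th, the gap is $p^{2j}c\le\epsilon/2$. Hence GSS stops no later than this and returns $m$, which is at distance $K$ from $\mu$. ∎

The two examples in §4 are the cases $(j,k,K)=(4,6,0.06)$ and $(j,k,K)=(1,5,0.9)$.
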